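\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\def\ph{{\widehat p}}
\def\Pb{{\bar P}}
\def\Cc{{\mathcal C}}
\def\Dc{{\mathcal D}}
\def\Nc{{\mathcal N}}
\def\Rc{{\mathcal R}}
\def\Sc{{\mathcal S}}
\def\De{\Delta}
\def\La{\Lambda}
\def\Th{\Theta}
\def\Si{\Sigma}
\def\Om{\Omega}
\def\Er{{\rm E}}
\def\dd{{\rm d}}

\begin{document}

\title{A Short Proof of Minimaxity for Hierarchical Bayes Predictive Densities of a Normal Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsukuma and Kubokawa (2017) gave a criterion for minimaxity of hierarchical Bayes predictive densities of an $r\times q$ normal matrix under the Kullback--Leibler loss, and deduced that certain matrix beta hyperpriors yield admissible minimax rules. This paper gives a short proof of both results. The criterion follows from translating and rescaling the marginal covariance matrix, and the beta case then follows from the monotonicity of one real function. The argument also proves more. For beta parameters $a>-q$ and $b\geq2$, minimaxity holds whenever $a\leq q-3r-1$, and this bound is shown to be sharp.

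\medskip\noindent
{\it AMS 2010 subject classifications:} Primary 62C20, 62C15; secondary 62C10.

\smallskip\noindent
{\it Key words and phrases:} Admissibility, covariance inequality, Kullback--Leibler loss, matrix beta distribution, minimaxity, normal mixture.
\end{abstract}

\section{Introduction}

Priors that give good shrinkage estimators of a normal mean often give good predictive densities as well. For a mean vector, Komaki (2001) showed this for Stein's harmonic prior, and George et al.\ (2006) found the general reason. The present paper concerns the corresponding question for a mean matrix.

Let $q\geq r$, and let $X\sim\Nc_{r\times q}(\Th,v_xI_r\otimes I_q)$ and $Y\sim\Nc_{r\times q}(\Th,v_yI_r\otimes I_q)$ be independent, with $\Th$ unknown and $v_x,v_y>0$ known. A predictive density $\ph(Y\mid X)$ has Kullback--Leibler (KL) risk
$$
R_{KL}(\Th,\ph)=\Er^{X,Y|\Th}\Big[\log\frac{p(Y\mid\Th)}{\ph(Y\mid X)}\Big].
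$$
A prior $\pi$, proper or not, gives the Bayesian predictive density $\ph_\pi(Y\mid X)=\int p(Y\mid\Th)\pi(\Th\mid X)\dd\Th$. The one given by the uniform prior is written $\ph_U$.

Matsuda and Komaki (2015) improved on $\ph_U$ with an improper prior that shrinks singular values. To obtain proper Bayes improvements, Tsukuma and Kubokawa (2017) studied the hierarchy
\begin{equation}\label{prior}
\Th\mid\Om\sim\Nc_{r\times q}\big(0,\,v_0(\Om^{-1}-I_r)\otimes I_q\big),\qquad \Om\sim\pi_2(\Om).
\end{equation}
Here $v_0\geq v_x$, and $\Om$ ranges over the set $\Rc_r$ of symmetric matrices with $0\prec\Om\prec I_r$ in the positive definite order. Their Theorem 3.1 is a minimaxity criterion for general $\pi_2$. They applied it to a matrix version of Faith's (1978) prior,
\begin{equation}\label{beta}
\pi_2(\Om)\propto|\Om|^{a/2-1}|I_r-\Om|^{b/2-1},
\end{equation}
whose predictive density is denoted by $\ph_{GB}$. With $v_w=v_xv_y/(v_x+v_y)$, their Proposition 3.1 states that $\ph_{GB}$ is minimax if
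\begin{equation}\label{old}
q>r+1,\quad a>2-q,\quad b>2,\quad a+b\leq\frac{q-r-1}{2-v_w/v_0}-2r+2,
\end{equation}
and their corollaries add admissibility when $a>0$. The proofs use a calculus of matrix differential operators, the divergence theorem on $\Rc_r$, and a series of separate bounds for the resulting terms. For admissible minimax estimators of $\Th$ under quadratic loss, see Tsukuma (2008).

Our purpose is to prove the criterion and its application more simply. The model is the treatment of $r=1$ by Fourdrinier et al.\ (1998) and George et al.\ (2006, Theorem 2), which rests on integration by parts in the mixing variance and monotonicity of a logarithmic derivative. Tsukuma and Kubokawa also integrate by parts in the mixing parameter, and we depart from them in two ways. First, we take the marginal covariance matrix as the variable. The two integrations by parts then come from affine changes of variable, and need neither the operator calculus nor surface integrals. Second, we keep the logarithmic derivative in one piece. For \eqref{beta} it is a scalar function applied to the marginal precision matrix, and one covariance inequality replaces the series of bounds. As a result, \eqref{old} is relaxed to $-q<a\leq q-3r-1$, $b\geq2$.

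Section 2 recalls the standard risk formula and proves two elementary lemmas. Section 3 proves the criterion and treats the prior \eqref{beta}. Section 4, which is not needed for these proofs, shows that the new upper bound on $a$ cannot be raised.

\section{Preliminaries}

\subsection{The risk formula}

Let $m=m(W;v)$ be the marginal density of $W\sim\Nc_{r\times q}(\Th,vI_r\otimes I_q)$ under $\pi$. We assume that $m$ is finite for $v=v_x$, and hence for $v\leq v_x$. Write $\nabla$ and $\nabla^2$ for the gradient and Laplacian in $W$, write $\Vert\cdot\Vert$ for the Frobenius norm, and put
$$
\Psi=\Psi(W;v)=2\,\frac{\nabla^2m}{m}-\frac{\Vert\nabla m\Vert^2}{m^2}.
$$
Like Tsukuma and Kubokawa, we start from two general results of George et al.\ (2006, Corollary 1 and Lemmas 2 and 3), read in dimension $qr$: the density $\ph_U$ is minimax with finite constant risk, and
\begin{equation}\label{risk}
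R_{KL}(\Th,\ph_\pi)-R_{KL}(\Th,\ph_U)=\frac12\int_{v_w}^{v_x}\Er^{W|\Th}[\Psi(W;v)]\,\dd v.
\end{equation}
The reason for \eqref{risk} is that, by sufficiency, its left side is the increment of $\Er^{W|\Th}[\log m(W;v)]$ from $v_w$ to $v_x$. By the heat equation, the derivative of this function of $v$ is $\frac12\Er^{W|\Th}[\nabla^2m/m+\nabla^2\log m]=\frac12\Er^{W|\Th}[\Psi]$.

\begin{lem}\label{lem:risk}
If $\Psi(W;v)\leq0$ for all $W$ and all $v\in[v_w,v_x]$, then $\ph_\pi$ is minimax. If moreover $\pi$ is proper, then $\ph_\pi$ is admissible.
\end{lem}

\begin{proof}
Minimaxity follows from \eqref{risk}. For proper $\pi$, the Bayes risk of $\ph_\pi$ is then finite, and that of any $\ph$ exceeds it by the marginal expectation of $\int\ph_\pi\log(\ph_\pi/\ph)\dd Y$. Thus a rule whose risk is nowhere larger than that of $\ph_\pi$ equals $\ph_\pi$ almost everywhere, and has the same risk.
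\end{proof}

\subsection{Two lemmas on symmetric matrices}

Let $\Sc_r$ be the space of symmetric $r\times r$ matrices. The gradient $\Dc g\in\Sc_r$ of a real function $g(S)$ is defined by $\dd g=\tr(\Dc g\,\dd S)$. The gradient of a nonnegative differentiable $g$ vanishes wherever $g$ does, and there we set $\Dc\log g=0$. We use the familiar formulas $\Dc\log|S|=S^{-1}$ and $\dd(S^{-1})=-S^{-1}(\dd S)S^{-1}$.

If $C\succ0$ has eigenvalues $c_i$, the linear map $S\mapsto CSC$ has eigenvalues $c_ic_j$ $(i\leq j)$, so its Jacobian is $|C|^{r+1}$. In particular, inversion has absolute Jacobian $|S|^{-r-1}$ at $S\succ0$.

\begin{lem}\label{lem:parts}
Let $F$ be a continuous probability density on $\Sc_r$ which is differentiable on $\Cc=\{\Si:\Si\succ vI_r\}$ and zero elsewhere. For $B\in\Sc_r$,
$$
\int_\Cc\tr(\Dc F)\,\dd\Si=0,\qquad \int_\Cc2\tr(B\Si\,\Dc F)\,\dd\Si=-(r+1)\tr B,
$$
provided that the integrands are integrable.
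\end{lem}

\begin{proof}
Take $T_t\Si=\Si+tI_r$ and $\delta=0$ for the first identity. Take $T_t\Si=e^{tB}\Si e^{tB}$ and $\delta=(r+1)\tr B$ for the second. In both cases $T_t$ has Jacobian $e^{\delta t}$. Let $g$ be the integrand, extended by zero, so that $g(T_t\Si)$ is integrable on $[0,1]\times\Sc_r$.

The continuous function $t\mapsto F(T_t\Si)$ has derivative $g(T_t\Si)$ except possibly at zeros of the analytic function $t\mapsto|T_t\Si-vI_r|$. If $|\Si-vI_r|\neq0$, there are only finitely many such zeros in $[0,1]$. Hence $F(T_1\Si)-F(\Si)=\int_0^1g(T_t\Si)\dd t$ for almost every $\Si$. Integration over $\Sc_r$ gives
$$
e^{-\delta}-1=\int_0^1e^{-\delta t}\dd t\int g\,\dd\Si,
$$
that is, $\int g\,\dd\Si=-\delta$.
\end{proof}

The next lemma is a trace form of Chebyshev's covariance inequality. The deterministic inequality in its proof is classical; see Davis (1965). As usual, a real function acts on a symmetric matrix through its eigenvalues.

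\begin{lem}\label{lem:cov}
Let $P$ be a random symmetric matrix with eigenvalues in a bounded interval $J$, and let $\Pb=\Er P$. If $\kappa$ is nonincreasing on $J$ and $\kappa(P)$ is integrable, then $\Er\tr\{(P-\Pb)\kappa(P)\}\leq0$.
\end{lem}

\begin{proof}
Take spectral decompositions $P=\sum_ip_iu_iu_i^\top$ and $\Pb=\sum_js_jz_jz_j^\top$. The $s_j$ also lie in $J$, and
$$
\tr[(P-\Pb)\{\kappa(P)-\kappa(\Pb)\}]=\sum_{i,j}(p_i-s_j)\{\kappa(p_i)-\kappa(s_j)\}(u_i^\top z_j)^2\leq0.
$$
Now take expectations, noting that $(P-\Pb)\kappa(\Pb)$ has mean zero.
\end{proof}

\section{Minimaxity and admissibility}

\subsection{General hierarchical priors}

Consider \eqref{prior} with $\pi_2$ differentiable on $\Rc_r$, and fix $W$ and $v\in[v_w,v_x]$. Given $\Om$, the columns of $W$ are independent centered normal vectors with covariance matrix
$$
\Si=vI_r+v_0(\Om^{-1}-I_r)\in\Cc.
$$
Put $P=\Si^{-1}$ and $\La=vP\in\Rc_r$. By the Jacobian of inversion, the prior densities $h$ of $\Si$ and $\pi_2^J$ of $\La$ satisfy
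\begin{equation}\label{jac}
h(\Si)=v_0^{-r(r+1)/2}|\Om|^{r+1}\pi_2(\Om)=v^{-r(r+1)/2}|\La|^{r+1}\pi_2^J(\La).
\end{equation}
The posterior density of $\Si$ is
\begin{equation}\label{post}
F(\Si)=m^{-1}(2\pi)^{-qr/2}|\Si|^{-q/2}\exp\{-\tr(\Si^{-1}WW^\top)/2\}\,h(\Si).
\end{equation}
From now on, $\Er$ without a superscript is expectation under $F$, and $\Pb=\Er P$. Since $P$ is bounded, $m$ may be differentiated under the integral sign, which gives
\begin{equation}\label{der}
\frac{\nabla m}{m}=-\Pb W,\qquad \frac{\nabla^2m}{m}=\Er\Vert PW\Vert^2-q\tr\Pb.
\end{equation}
Both terms of $\Psi$ can be expressed through the single matrix
$$
K=-2\Si\,\Dc\log h(\Si).
$$

\begin{lem}\label{lem:key}
Suppose that $h$ tends to zero at every boundary point of $\Cc$, and that $\tr(PK)$ and $\tr(\Pb K)$ are integrable under $F$. Then
\begin{equation}\label{key}
\frac{\nabla^2m}{m}=\Er\tr(PK),\qquad
\frac{\Vert\nabla m\Vert^2}{m^2}=\Er\tr(\Pb K)+(q-r-1)\tr\Pb.
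\end{equation}
\end{lem}

\begin{proof}
By \eqref{post}, $2\Si\,\Dc F=(WW^\top P-qI_r-K)F$. The matrix $\Pb$ does not depend on $\Si$, so Lemma \ref{lem:parts} applies with $B=\Pb$. Its two identities read
\begin{align*}
\Er\Vert PW\Vert^2-q\tr\Pb-\Er\tr(PK)&=0,\\
\Vert\Pb W\Vert^2-q\tr\Pb-\Er\tr(\Pb K)&=-(r+1)\tr\Pb.
\end{align*}
In view of \eqref{der}, these are \eqref{key}.
\end{proof}

The criterion of Tsukuma and Kubokawa is obtained by writing \eqref{key} in terms of $\La$. With $v_1=v/v_0$ we have $\Om=\La\{v_1I_r+(1-v_1)\La\}^{-1}$, so \eqref{jac} gives
$$
\pi_2^J(\La)=v_1^{r(r+1)/2}|v_1I_r+(1-v_1)\La|^{-r-1}\pi_2(\Om),
$$
which agrees with their definition. The posterior density of $\La$ is $f_\pi/m$, where
$$
f_\pi(\La;W)=(2\pi v)^{-qr/2}|\La|^{q/2}\pi_2^J(\La)\exp\{-\tr(\La WW^\top)/(2v)\}.
$$

\begin{thm}[Tsukuma and Kubokawa, 2017]\label{thm:main}
Put $G=\Dc\log\pi_2^J(\La)$, $M=\int_{\Rc_r}\La f_\pi\,\dd\La$ and
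$$
\De_1=4\int_{\Rc_r}\tr(\La^2G)f_\pi\,\dd\La,\qquad
\De_2=\frac2m\int_{\Rc_r}\tr(\La MG)f_\pi\,\dd\La.
$$
Suppose, for all $W$ and all $v\in[v_w,v_x]$, that these integrals are finite, that $f_\pi$ tends to zero at the boundary of $\Rc_r$, and that
$$
\De_1-\De_2-(q-3r-3)\tr M\leq0.
$$
Then the Bayesian predictive density for \eqref{prior} is minimax under the KL loss.
\end{thm}

\begin{proof}
Since $\dd\La=-\La(\dd\Si)\La/v$, \eqref{jac} gives $K=2G\La+2(r+1)I_r$. Also $M=vm\Pb$. Therefore
$$
2vm\,\Er\tr(PK)=\De_1+4(r+1)\tr M,\qquad vm\,\Er\tr(\Pb K)=\De_2+2(r+1)\tr M.
$$
A boundary point of $\Cc$ corresponds to a nonsingular boundary point of $\Rc_r$, so $h$ tends to zero there. Lemma \ref{lem:key} now yields $vm\Psi=\De_1-\De_2-(q-3r-3)\tr M\leq0$, and Lemma \ref{lem:risk} applies.
\end{proof}

The proof uses the boundary condition only where $|\La|\neq0$. This is why $a>-q$ can replace $a>2-q$ below.

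\subsection{Matrix beta priors}

We turn to \eqref{beta}. Recall that this kernel is integrable on $\Rc_r$ when $a,b>0$, its integral being a multivariate beta function (Muirhead, 1982).

\begin{prp}\label{prp:beta}
If
\begin{equation}\label{new}
-q<a\leq q-3r-1,\qquad b\geq2,
\end{equation}
then $\Psi(W;v)\leq0$ for all $W$ and all $v\in[v_w,v_x]$. Hence $\ph_{GB}$ is minimax under the KL loss, for all $v_x$, $v_y$ and $v_0\geq v_x$.
\end{prp}

The second part of Lemma \ref{lem:risk} then gives the following.

\begin{cor}\label{cor:adm}
If $0<a\leq q-3r-1$ and $b\geq2$, then $\ph_{GB}$ is proper Bayes, admissible and minimax. Such parameters exist whenever $q>3r+1$.
\end{cor}

Since $2-v_w/v_0>1$, condition \eqref{old} forces $a+b<q-3r+1$ and so implies \eqref{new}. These statements therefore contain Proposition 3.1 and Corollaries 3.1 and 3.2 of Tsukuma and Kubokawa (2017). The last of those, which covers all variances, requires $q>5r+1$.

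\begin{proof}[Proof of Proposition \ref{prp:beta}]
Put $c=a+b+2r-2$ and $d=v_0-v\geq0$. Substituting $\Om=v_0(\Si+dI_r)^{-1}$ in \eqref{jac} gives
$$
h(\Si)\propto|\Si-vI_r|^{b/2-1}|\Si+dI_r|^{-c/2}.
$$
Thus $K=\kappa(P)$, where
$$
\kappa(p)=\frac{c}{1+dp}-\frac{b-2}{1-vp},\qquad 0\leq p<1/v.
$$
In the variable $P$, the unnormalized posterior density on $0\prec vP\prec I_r$ is
\begin{equation}\label{postP}
|P|^{(q+a)/2-1}|I_r-vP|^{b/2-1}\,|I_r+dP|^{-c/2}\exp\{-\tr(PWW^\top)/2\}.
\end{equation}
This is an integrable beta kernel in $vP$ times a bounded function, so $m$ is finite.

Let $b>2$. Then $h$ tends to zero at the boundary of $\Cc$, and $K$ is integrable by \eqref{postP}, because $(I_r-vP)^{-1}\preceq|I_r-vP|^{-1}I_r$. So Lemma \ref{lem:key} applies. If $c\leq0$, then $\kappa\leq0$ and $\Psi\leq2\nabla^2m/m=2\Er\tr\{P\kappa(P)\}\leq0$. If $c>0$, then $\kappa$ is decreasing and $\kappa(0)=a+2r$. By \eqref{key} and Lemma \ref{lem:cov},
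\begin{align*}
\Psi&=\Er\tr\{(P-\Pb)\kappa(P)\}+\Er\tr\{P\kappa(P)\}-(q-r-1)\tr\Pb\\
&\leq\{a+2r-(q-r-1)\}\tr\Pb\leq0.
\end{align*}
Finally, the inequality $\Psi\leq0$ passes to the limit $b\downarrow2$, by \eqref{der} and dominated convergence in \eqref{postP}.
\end{proof}

\begin{remark}
The posterior mean $X+v_x\nabla\log m(X;v_x)$ has quadratic risk $qrv_x+v_x^2\Er^{X|\Th}[\Psi(X;v_x)]$ (Stein, 1981). It is therefore a minimax estimator of $\Th$ under \eqref{new}. For $r=1$ and $b=2$, the proper range $0<a\leq q-4$ gives the dimension threshold $q\geq5$ of Strawderman (1971).
\end{remark}

\section{Sharpness of the condition}

The upper bound in \eqref{new} is dictated by the risk at mean matrices whose singular values are all large.

\begin{prp}
Let $a>-q$ and $b\geq2$. Then $\ph_{GB}$ is minimax if and only if $a\leq q-3r-1$.
\end{prp}

\begin{proof}
Only necessity remains. Put $n=q+a+r-1>r-1$, take $\Th=t\Th_0$ with $\Th_0\Th_0^\top=I_r$, and let $t\to\infty$. All bounds and limits below are uniform in $v\in[v_w,v_x]$.

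On the set $\Vert W-\Th\Vert\leq\sqrt t$, the matrix $S=WW^\top/t^2$ tends uniformly to $I_r$. By \eqref{postP}, the posterior density of $Q=t^2P$ is proportional to
$$
|Q|^{(n-r-1)/2}\exp\{-\tr(QS)/2\}\,\rho(Q/t^2),\qquad Q\succ0,
$$
where $\rho$ is bounded and tends to $1$ at the origin. By dominated convergence, $\Er Q$ and $\Er Q^2$ tend, uniformly on this set, to the Wishart moments $nI_r$ and $n(n+r+1)I_r$. Then \eqref{der} gives
$$
t^2\Psi=2\tr\{(\Er Q^2)S\}-2q\tr\Er Q-\tr\{(\Er Q)^2S\}\longrightarrow nr(a-q+3r+1).
$$
The complementary set has exponentially small probability, and $|\Psi|\leq{\rm const}\cdot(1+\Vert W\Vert^2)$ by \eqref{der}. It therefore contributes $o(t^{-2})$ to $\Er^{W|\Th}[\Psi]$. From \eqref{risk},
$$
t^2\{R_{KL}(t\Th_0,\ph_{GB})-R_{KL}(t\Th_0,\ph_U)\}\longrightarrow\tfrac12(v_x-v_w)\,nr\,(a-q+3r+1).
$$
For $a>q-3r-1$ the limit is positive, so the risk of $\ph_{GB}$ exceeds the minimax value for large $t$.
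\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Davis, C. (1965). An inequality for traces of matrix functions. {\it Czechoslovak Math. J.}, {\bf 15}, 37--41.
\item Faith, R.E. (1978). Minimax Bayes estimators of a multivariate normal mean. {\it J. Multivariate Anal.}, {\bf 8}, 372--379.
\item Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (1998). On the construction of Bayes minimax estimators. {\it Ann. Statist.}, {\bf 26}, 660--671.
\item George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. {\it Ann. Statist.}, {\bf 34}, 78--91.
\item Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika}, {\bf 88}, 859--864.
\item Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. {\it Biometrika}, {\bf 102}, 843--854.
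\item Muirhead, R.J. (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley, New York.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\item Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. {\it Ann. Math. Statist.}, {\bf 42}, 385--388.
\item Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. {\it J. Multivariate Anal.}, {\bf 99}, 2251--2264.
\item Tsukuma, H. and Kubokawa, T. (2017). Proper Bayes and minimax predictive densities for a matrix-variate normal distribution. arXiv:1703.10393.
\end{list}

\end{document}
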